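# Two Linear Regions of a Deep ReLU Network: An Exact Theory, and Hardness for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear pieces of a ReLU network share their weights, so they satisfy polynomial relations. Alexandr and Montúfar posed the problem of determining these relations for prescribed activation patterns. To our knowledge, it has been solved only for one pattern, and for two patterns in networks with one hidden layer. We solve it for two patterns at every depth, for all widths and all input data. Five rank inequalities, with bounds read off from the patterns, describe the closure of the attainable outputs over the reals. Their minors generate the prime ideal of all relations, and the pattern variety has an explicit dimension. We also show that two is the limit of tractability: for three patterns, membership in the variety is NP-hard at every depth. The main proof works in a network with frozen gates, which a separate result converts into a ReLU network.

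## 1 Introduction

A ReLU network without biases computes one linear map for each activation pattern. These maps cannot be chosen independently, since they come from the same weights. Their relations determine which labels the network can fit without changing its gates, and what its behavior on one region implies about another.

Alexandr and Montúfar (2025) formalized this question. They fix the patterns, define the *pattern variety* of attainable tuples of linear maps and the *output variety* of attainable outputs on given data, and ask for the defining equations. They solved the case of one pattern. For two patterns they found determinantal equations at every depth, and conjectured that these are complete for one hidden layer. Alexandr, Grillo, Holleben, Montúfar and Yu (2026) proved that conjecture.

Depth changes the problem. With one hidden layer, each neuron adds a rank-one matrix to some of the maps, independently of the other neurons. In a deep network, a neuron that is active in both patterns may carry two different signals, because an earlier gate has separated them. The relations therefore depend on where the patterns differ, as well as on how often.

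A network with fixed patterns resembles the *gated ReLU* (GReLU) surrogate that Noy, Xu, Aflalo, Zelnik-Manor and Jin (2021) used to study convergence of training. They detach the gates from the weights, analyze the resulting linear networks with shared parameters, and then convert the result into a ReLU network. The useful fact here is that layers with frozen gates compose freely, with no sign constraints linking them. We factor a target pair of maps into simple pairs, and assign these to the layers according to the number of gates on which the patterns differ.

The contributions are as follows.

- For two patterns, at any depth and on any data, five rank inequalities characterize the real outputs that can be fitted to arbitrary accuracy (Theorem 1).
- The corresponding minors generate the ideal of the variety. We also compute the dimension of every two-pattern pattern variety (Theorem 2).
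- For three patterns, membership is NP-hard (Theorem 3).
- The same inequalities describe the pairs of Jacobians of ordinary ReLU networks with biases. This gives an exact tradeoff between depth and width (Theorem 4 and Corollary 5).

Section 2 gives the setup, and Sections 3 and 4 state the results. Section 5 outlines the main proof, Section 6 covers related work, and Section 7 concludes. Full proofs are in the appendix.

| Work | Patterns | Hidden layers | Result |
|---|---|---|---|
| Alexandr and Montúfar (2025) | 1 | any | generators of the ideal |
| Alexandr and Montúfar (2025) | 2 | any | necessary equations |
| Alexandr and Montúfar (2025) | several | 1 | dimension, under width conditions |
| Alexandr et al. (2026) | 2 | 1 | generators of the ideal |
| **This paper** | **2** | **any** | **generators, real closure, dimension** |
| **This paper** | **3** | **any** | **membership is NP-hard** |

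*Table 1: Results on ReLU pattern varieties.*

## 2 Preliminaries

**Notations.** We write $[A\ B]$ and $[A;B]$ for horizontal and vertical concatenation. Pairs of matrices are multiplied componentwise. Projections need not be orthogonal. Closure and density refer to the Euclidean topology unless stated otherwise.

### 2.1 Problem Setup

A network has input dimension $d_x$, output dimension $d_y$, and $L\ge1$ hidden layers of arbitrary widths. Pattern $i$ is a list of diagonal $0/1$ matrices $D^i_1,\dots,D^i_L$. With its gates frozen to this pattern, the network computes

$$M_i(W)=W_{L+1}D^i_LW_L\cdots D^i_1W_1 .$$

For $k$ patterns, the *pattern set* $\mathcal M$ consists of the tuples $(M_1(W),\dots,M_k(W))$ over all real weights. Given data matrices $X_1,\dots,X_k$, the *output set* $\mathcal Y$ consists of the tuples $(M_i(W)X_i)_{i\le k}$. The complex Zariski closures of these sets are the *pattern variety* and the *output variety*. Taking every $X_i=I$ gives $\mathcal Y=\mathcal M$.

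Suppose some ReLU network has pattern $i$ on the columns of $X_i$, with no zero pre-activation. Then an open set of weights does so. In that case, restricting to weights that really produce the patterns leaves both varieties unchanged.

**Data.** Let $k=2$. Choose a basis $C_0$ of $\operatorname{im}X_1\cap\operatorname{im}X_2$, with $e$ columns, and extend it to a basis $[C_0\ C_i]$ of $\operatorname{im}X_i$. The columns of $[C_0\ C_1\ C_2]$ are independent, and $X_i=[C_0\ C_i]R_i$ with $R_i$ of full row rank.

Right multiplication by $R_i$ is a linear embedding. It only adds the linear equations that place the rows of output $i$ in the row space of $X_i$. We therefore assume $X_i=[C_0\ C_i]$ and split the outputs accordingly as $Y_i=[Y_i^0\ Y_i^*]$. For the pattern set, $Y_i=Y_i^0=M_i$.

**Gate counts.** In layer $\ell$, let $s_\ell$ neurons be active in both patterns, $a_\ell$ only in the first, and $b_\ell$ only in the second. We treat the input and output as fully active layers, so $s_0=d_x$, $s_{L+1}=d_y$, and $a_\ell=b_\ell=0$ there.

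Put $h_\ell=a_\ell+b_\ell$ and $H=\sum_\ell h_\ell$. We write $h_{\le\ell}=\sum_{j\le \ell}h_j$, and similarly for other ranges. With $\ell$ ranging over $0,\dots,L+1$, define

$$r_1=\min_\ell(s_\ell+a_\ell),\qquad r_2=\min_\ell(s_\ell+b_\ell),\tag{1}$$

$$p=\min\Big\{r_1+r_2,\ \min_\ell(s_\ell+h_{\ge\ell})\Big\},\quad q=\min\Big\{r_1+r_2,\ \min_\ell(s_\ell+h_{\le\ell})\Big\},\quad r_3=\min\{p,q,H\}.\tag{2}$$

Finally, let $\rho=r_1+r_2+r_3$.

## 3 Main Theory

**Theorem 1.** *For any architecture, any two patterns and any data, the closure of $\mathcal Y$ is the set of real pairs satisfying*

$$\begin{gathered}\operatorname{rank}Y_1\le r_1,\qquad \operatorname{rank}Y_2\le r_2,\qquad \operatorname{rank}(Y_1^0-Y_2^0)\le r_3,\\ \operatorname{rank}[Y_1\ Y_2]\le p,\qquad \operatorname{rank}[Y_1^0;Y_2^0]\le q.\end{gathered}\tag{3}$$

The proof is in Appendix A.5. In terms of training, the square loss of the gated network has infimum zero exactly when the labels satisfy (3). Gaussian elimination decides this in polynomial time.

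**Theorem 2.** *The ideal of the output variety is prime. It is generated by the minors of sizes $r_1+1$, $r_2+1$, $r_3+1$, $p+1$ and $q+1$ of the five respective matrices in (3). The pattern variety has dimension*

$$p\,d_y+q\,d_x+\rho(p+q)-(p^2+pq+q^2)-(r_1^2+r_2^2+r_3^2).\tag{4}$$

The proof is in Appendix B.1. For $L=1$ and $X_1=X_2=I$, the statement about generators is the theorem of Alexandr et al. (2026). Our proof does not rely on it.

**Theorem 3.** *Fix any depth $L\ge1$. Given three patterns and three rational matrices, it is NP-hard to decide whether the triple lies in the pattern variety. The same holds for membership in the closure of $\mathcal M$.*

The proof is in Appendix B.2. Unless P = NP, there is thus no list of rank conditions, computable in polynomial time, that cuts out the varieties of three patterns.

**Remark 1.** The closure in Theorem 1 is needed. Take $d_x=d_y=2$ and one hidden layer with $a=s=b=1$, so that every pair satisfies (3). To attain $(I,2I)$, the shared neuron would have to contribute a rank-one matrix with both $1$ and $2$ as eigenvalues. Such exceptions always form a set of lower dimension, because $\mathcal Y$ is semialgebraic (Bochnak, Coste and Roy, 1998, Proposition 2.8.13).

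**Remark 2.** The order of the layers matters. Take $d_x=d_y=2$ and two hidden layers with $(a,s,b)=(0,1,0)$ and $(1,1,0)$. Then $(p,q)=(2,1)$: the rows of the two maps lie on a common line, while their images may differ. Exchanging the layers gives $(p,q)=(1,2)$.

## 4 Properties

### 4.1 ReLU Network Equivalence

The conversion of Noy et al. is designed to match the outputs of a gated network on the training inputs. We need a conversion that matches the linear maps themselves.

**Theorem 4.** *Let $x_1\ne x_2$. Suppose every hidden layer has a neuron that is active in at least one of the two patterns. Consider the ReLU networks with biases that have pattern $i$ at $x_i$, with no zero pre-activation. The closure of the set of their Jacobian pairs at $(x_1,x_2)$ is the set of real pairs $(M_1,M_2)$ satisfying (3).*

So requiring the gates to agree with the weights imposes no further closed condition on two Jacobians.

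### 4.2 Depth Versus Width

**Corollary 5.** *Let $d_x=d_y=d$, let all $L$ hidden layers have width $m\ge d$, and fix $x_1\neq x_2$. Consider all ReLU networks with biases that have no zero pre-activation at these two points. Their Jacobian pairs are dense in $(\mathbb R^{d\times d})^2$ if and only if*

$$2(m-d)L\ge d .$$

For example, width $d+1$ requires exactly $\lceil d/2\rceil$ hidden layers. Both results are proved in Appendix B.3.

## 5 Main Theory Proof Sketch

Necessity comes from cutting the network. If an input silences every neuron up to layer $\ell$ on which the patterns differ, then the two patterns process it identically up to that layer.

**Lemma 1.** *Every pair in $\mathcal Y$ satisfies (3). Moreover, $\max_i r_i\le\min\{p,q\}$ and $p+q\le\rho$.*

The three matrices $Y_1^0$, $-Y_2^0$ and $Y_2^0-Y_1^0$ sum to zero. Factoring each of them turns this identity into a single equation $UV=0$, and the inequality $p+q\le\rho$ leaves room to put its solutions in general position. Let $\pi_i:\mathbb F^{\rho}\to\mathbb F^{r_i}$ denote the projections onto the three coordinate blocks.

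**Lemma 2.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $r_1,r_2,r_3,p,q$ be any nonnegative integers with $p+q\le\rho=r_1+r_2+r_3$. A pair over $\mathbb F$ satisfies (3) if and only if*

$$Y_1=U_1[\pi_1V\ \ V_1^*],\qquad Y_2=-U_2[\pi_2V\ \ V_2^*],\tag{5}$$

*where $U=[U_1\ U_2\ U_3]$ has rank at most $p$, the columns of $V$ lie in a $q$-dimensional subspace $J\subseteq\ker U$, and $V_1^*,V_2^*$ are arbitrary. Restricting $J$ to any dense subset of the Grassmannian leaves a dense subset of these pairs.*

This settles a single layer.

**Lemma 3.** *Let a layer have gates $D^1,D^2$ and counts $a,s,b$. Let $K_1,K_2$ be real matrices of equal size, with at most $a+s+b$ rows and at most $a+s+b$ columns. Suppose*

$$\operatorname{rank}K_1\le s+a,\qquad \operatorname{rank}K_2\le s+b,\qquad \operatorname{rank}(K_1-K_2)\le a+b.$$

*Then $(K_1,K_2)$ is a limit of pairs of the form $(FD^1G,\ FD^2G)$.*

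The central step shows that the global inequalities can always be distributed among the layers.

**Lemma 4.** *Let a real pair $(M_1,M_2)$ of $d_y\times d_x$ matrices satisfy (3). Then*

$$M_i=B\,K_i^{(L)}\cdots K_i^{(1)}\,C\qquad(i=1,2),$$

*where each pair $K^{(\ell)}$ satisfies the hypotheses of Lemma 3 for layer $\ell$.*

The factorization has three phases. The first shrinks the input space one dimension at a time, the second acts on a space of constant dimension, and the third grows to the output space. Each step of the first and last phases uses one gate on which the patterns differ. The bound $q$ ensures that the shrinking is early enough for every narrow layer, and the bound $p$ ensures that the growth can be late enough. The remaining gates carry out the middle phase.

## 6 Related Work

**Varieties of neural networks** have been studied for linear networks (Trager, Kohn and Bruna, 2020) and polynomial networks (Kileel, Trager and Bruna, 2019). The closest results to ours are Theorems 22, 30, 42 and 45 of Alexandr and Montúfar (2025), and the proof of their Conjecture 26 by Alexandr et al. (2026). The use of individual, concatenated and difference ranks comes from that line of work. What we add for two patterns is the exact bounds (1)–(2) together with their sufficiency at every depth. Finkel, Fu and Wu (2026) relate the variety of a network's canonical patterns to its functional dimension.

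**Networks with frozen gates** were also studied by Fiat, Malach and Shalev-Shwartz (2019), and by Lippl, Abbott and Chung (2022). We take the idea of converting back to a ReLU network (Theorem 4) from Noy et al. (2021), but use none of their estimates.

**Algebraic and combinatorial tools.** Lemma 6 is a form of classical factorizations into rank-one perturbations of the identity and into idempotents (Ballantine, 1978; Botha, 1996); we include a proof. Theorem 2 uses the variety of complexes (De Concini and Strickland, 1981) and the inheritance argument of Landsberg and Manivel (2004). Encoding operators by configurations of subspaces goes back to Gelfand and Ponomarev (1970). The graph gadget in Theorem 3 adapts the standard reduction for partially ordered knapsack (Johnson and Niemi, 1983).

## 7 Conclusions and Future Work

All polynomial relations between two linear pieces of a ReLU network follow from five rank bounds, whatever the depth. With three pieces, testing the relations is NP-hard. Three questions remain: which exceptional pairs are attained exactly, how the offsets of affine pieces are constrained, and whether dimensions have a simple formula for three or more patterns. Our results concern what a network can represent, and do not say whether gradient descent finds the representation.

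## References

- Y. Alexandr, M. Grillo, T. Holleben, G. Montúfar and T. Yu. Defining equations for two-block shallow ReLU pattern varieties. arXiv:2611.23846, 2026.
- Y. Alexandr and G. Montúfar. Constraining the outputs of ReLU neural networks. arXiv:2508.03867, 2025.
- C. S. Ballantine. Products of idempotent matrices. *Linear Algebra Appl.* 19, 1978.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. D. Botha. Idempotent factorization of matrices. *Linear Multilinear Algebra* 40, 1996.
- C. De Concini and E. Strickland. On the variety of complexes. *Adv. Math.* 41, 1981.
- J. Fiat, E. Malach and S. Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032, 2019.
- B. Finkel, Y. Fu and C. Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.
- I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai* 5, 1970.
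- R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.
- D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.* 8, 1983.
- J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. NeurIPS, 2019.
- J. M. Landsberg and L. Manivel. On the ideals of secant varieties of Segre varieties. *Found. Comput. Math.* 4, 2004.
- S. Lippl, L. F. Abbott and S. Chung. The implicit bias of gradient descent on generalized gated linear networks. arXiv:2202.02649, 2022.
- A. Noy, Y. Xu, Y. Aflalo, L. Zelnik-Manor and R. Jin. A convergence theory towards practical over-parameterized deep neural networks. arXiv:2101.04243, 2021.
- M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. ICLR, 2020.

# Appendix

## A Proofs for Section 5

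### A.1 Proof of Lemma 1

The ranks in (3) cannot increase when $M_i$ is replaced by $M_iX_i$, so it suffices to consider $\mathcal M$. Each $M_i$ factors through its active neurons in every layer. This gives the bounds $r_1$ and $r_2$.

Fix $\ell\in\{0,\dots,L+1\}$. Run an input $x$ through pattern 1, and require a zero pre-activation at each neuron of layers $1,\dots,\ell$ on which the patterns differ. These are $h_{\le\ell}$ linear conditions on $x$. By induction on the layer, the two patterns then give equal activations through layer $\ell$, and those of layer $\ell$ vanish outside its shared neurons.

Taking $\ell=L+1$ gives $\operatorname{rank}(M_1-M_2)\le H$. For any $\ell$, a further $s_\ell$ conditions force $M_1x=M_2x=0$. Hence $\operatorname{rank}[M_1;M_2]\le s_\ell+h_{\le\ell}$. This rank is also at most $r_1+r_2$, which gives the bound $q$. Transposing the network gives the bound $p$. The rank of the difference is at most the rank of either concatenation, which gives the bound $r_3$.

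The inequality $r_i\le\min\{p,q\}$ is immediate from (1)–(2). If $r_3=\min\{p,q\}$, then $p+q\le\rho$ because $\max\{p,q\}\le r_1+r_2$. Otherwise $r_3=H$. Write $r_1=s_i+a_i$ and $r_2=s_j+b_j$. Then

$$p+q\le s_i+s_j+h_{\le\min(i,j)}+h_{\ge\max(i,j)}\le s_i+s_j+H+\mathbf 1_{i=j}\,h_i\le\rho.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Suppose (5) holds. Since $UV=0$, we have $Y_2^0-Y_1^0=U_3\pi_3V$. The first three bounds follow from the inner dimensions of the products. The last two follow from $\operatorname{rank}U\le p$ and $\operatorname{rank}V\le q$.

Conversely, suppose (3) holds. Take rank factorizations

$$Y_1=U_1[V_1\ V_1^*],\qquad -Y_2=U_2[V_2\ V_2^*],\qquad Y_2^0-Y_1^0=U_3V_3,$$

and pad both factors with zeros to inner dimensions $r_1,r_2,r_3$. Put $V=[V_1;V_2;V_3]$, so that $UV=0$. The columns of $U$ lie in the image of $[Y_1\ Y_2]$, and the rows of $V$ lie in the row space of $[Y_1^0;Y_2^0]$. Thus $\operatorname{rank}U\le p$ and

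$$\operatorname{rank}V\le q\le\rho-p\le\dim\ker U.$$

So there is a $q$-dimensional subspace $J$ between $\operatorname{im}V$ and $\ker U$.

For the last claim, replace $(U,J,V)$ by $(Ug^{-1},gJ,gV)$ with $g\in GL_\rho$ close to the identity. The pair (5) depends continuously on $g$, and the subspaces $gJ$ cover a neighborhood of $J$. $\blacksquare$

### A.3 Proof of Lemma 3

Put $w=a+s+b$. Apply Lemma 2 with no starred columns, with $(r_1,r_2,r_3)=(s+a,\,s+b,\,a+b)$, and with $p=q=w$. Here $\rho=2w$.

Consider the subspaces $J$ for which every $\pi_i|_J$ is onto and the three kernels $J_i=\ker(\pi_i|_J)$ are independent. These kernels have dimensions $b,a,s$, so $J=J_1\oplus J_2\oplus J_3$. The condition is Zariski open, and it holds for

$$J=\{(\sigma,\alpha;\ \sigma,\beta;\ \alpha,\beta):\ \alpha\in\mathbb R^a,\ \sigma\in\mathbb R^s,\ \beta\in\mathbb R^b\}.$$

It therefore holds on a dense set, and we may assume it.

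On $J$, let $\phi_1=U_1\pi_1$ and $\phi_2=-U_2\pi_2$, so that $K_i=\phi_iV$. The map $\phi_1$ vanishes on $J_1$ and the map $\phi_2$ vanishes on $J_2$. They agree on $J_3$, because $UJ=0$.

Identify $J_2$, $J_3$ and $J_1$ with the coordinates of the neurons active only in pattern 1, in both patterns, and only in pattern 2, respectively. Let $G=V$. Let $F$ equal $\phi_1$ on $J_2\oplus J_3$ and $\phi_2$ on $J_1$. Give zero weights to the neurons that are inactive in both patterns. Then $FD^iG=K_i$. $\blacksquare$

### A.4 Proof of Lemma 4

Let $\hat r_1,\hat r_2,\hat r_3,\hat p,\hat q$ be the actual values of the five ranks. By symmetry between the patterns, assume $\hat r_1\le\hat r_2=:r$. Write $w_\ell=s_\ell+h_\ell$.

**Step 1: three phases.** Factor out the common kernel, and restrict the target to the sum of the images. This gives common outer factors $B,C$ and a $\hat p\times\hat q$ pair with no common kernel and no common left kernel.

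Apply Lemma 5 to this pair $\hat q-r$ times. This is allowed, since both kernels are nonzero while there are more than $r$ columns. The images are preserved, so there is still no common left kernel. Then apply Lemma 5 to the transposed pair $\hat p-r$ times.

What remains is an $r\times r$ pair with ranks $\hat r_1$ and $r$. Absorb its invertible second component into the factor on its left. The original pair is now a product of the following, in order of application:

1. the common factor $C$;
2. $\hat q-r$ pairs, each lowering the dimension by one;
3. a pair $(T,I)$ on $\mathbb R^r$;
4. $\hat p-r$ pairs, each raising the dimension by one;
5. a common factor, again called $B$.

The two components of each lowering or raising pair differ by a matrix of rank at most one. Moreover,

$$\operatorname{rank}T=\hat r_1,\qquad \operatorname{rank}(T-I)=\hat r_3-(\hat q-r)-(\hat p-r).$$

Put $u=\hat q-r$ and $v=H-(\hat p-r)$. Since $\hat r_3\le H$,

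$$v-u\ \ge\ \operatorname{rank}(T-I)\ \ge\ r-\hat r_1.\tag{6}$$

In particular, $0\le u\le v\le H$.

**Step 2: assignment to layers.** Give layer $\ell$ the interval $I_\ell=[h_{<\ell},h_{\le\ell}]$, and let $\mu_\ell$ be the length of $I_\ell\cap[u,v]$. These lengths sum to $v-u$. By (6) and Lemma 6, $T=T_L\cdots T_1$ with

$$\operatorname{rank}(T_\ell-I)\le\mu_\ell,\qquad \operatorname{rank}T_\ell\le\max\{\hat r_1,\ r-\mu_\ell\}.$$

Place the lowering pairs on the unit intervals of $[0,u]$, and the raising pairs on those of $[v,H]$. Place $(T_\ell,I)$ on $I_\ell\cap[u,v]$, noting that $T_\ell=I$ when $\mu_\ell=0$. The space at an integer position $t$ has dimension

$$\omega(t)=\max\{r,\ \hat q-t,\ \hat p-H+t\}.$$

Let $K^{(\ell)}$ be the product of the pairs placed in $I_\ell$, or the identity pair if $h_\ell=0$. These pairs have the required product.

**Step 3: the hypotheses of Lemma 3.** By (1)–(3),

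$$\hat r_1\le s_\ell+a_\ell,\qquad r\le s_\ell+b_\ell,\qquad \hat q-h_{\le\ell}\le s_\ell,\qquad \hat p-h_{\ge\ell}\le s_\ell.\tag{7}$$

Hence $\omega\le w_\ell$ throughout $I_\ell$, which bounds the numbers of rows and columns of $K^{(\ell)}$.

The rank of the difference is subadditive under products of pairs, since

$$N_1K_1-N_2K_2=(N_1-N_2)K_1+N_2(K_1-K_2).$$

Thus $\operatorname{rank}(K_1^{(\ell)}-K_2^{(\ell)})\le h_\ell$.

It remains to bound the two individual ranks. There are three cases.

- If $h_{\le\ell}\le u$, both are at most $\omega(h_{\le\ell})=\hat q-h_{\le\ell}\le s_\ell$.
- If $h_{<\ell}\ge v$, both are at most $\omega(h_{<\ell})=\hat p-h_{\ge\ell}\le s_\ell$.
- Otherwise $I_\ell$ meets $[u,v]$, and $K^{(\ell)}$ has $(T_\ell,I)$ as a factor. Then $\operatorname{rank}K_2^{(\ell)}\le r\le s_\ell+b_\ell$ and $\operatorname{rank}K_1^{(\ell)}\le\max\{\hat r_1,r-\mu_\ell\}$.

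In the third case $\mu_\ell=\min\{h_{\le\ell},v\}-\max\{h_{<\ell},u\}$. So $r-\mu_\ell$ is one of

$$r-h_\ell,\qquad \hat q-h_{\le\ell},\qquad \hat p-h_{\ge\ell},\qquad r-(v-u).$$

The first three are at most $s_\ell$ by (7), and the last is at most $\hat r_1$ by (6). Therefore $\operatorname{rank}K_1^{(\ell)}\le s_\ell+a_\ell$. $\blacksquare$

### A.5 Proof of Theorem 1

The conditions (3) are closed, so Lemma 1 gives one inclusion.

For the other, first consider the pattern set. Factor $(M_1,M_2)$ by Lemma 4. By Lemma 3, approximate each $K^{(\ell)}$ by a pair $(F_\ell D^1_\ell G_\ell,\ F_\ell D^2_\ell G_\ell)$. The weights

$$W_1=G_1C,\qquad W_\ell=G_\ell F_{\ell-1}\quad(2\le\ell\le L),\qquad W_{L+1}=BF_L$$

then give pairs converging to $(M_1,M_2)$.

Now take general data and a pair satisfying (3), written as in (5). Since $q\ge r_1,r_2$, Lemma 2 lets us assume that $\pi_1|_J$ and $\pi_2|_J$ are onto. The columns of $[C_0\ C_1\ C_2]$ are independent, so there is a linear map $\tilde V:\mathbb R^{d_x}\to J$ with

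$$\tilde VC_0=V,\qquad \pi_1\tilde VC_1=V_1^*,\qquad \pi_2\tilde VC_2=V_2^*.$$

Put $M_1=U_1\pi_1\tilde V$ and $M_2=-U_2\pi_2\tilde V$. This pair satisfies (3) by Lemma 2, so it lies in the closure of $\mathcal M$. Since $M_iX_i=Y_i$, the proof is complete. $\blacksquare$

## B Main Theorems with Proofs

### B.1 Proof of Theorem 2

We use two published results over $\mathbb C$.

**(F1)** *The fundamental theorems for the general linear group* (Goodman and Wallach, 2009). Let $GL_r$ act on pairs of matrices by $(U,V)\mapsto(Ug^{-1},gV)$. The entries of $UV$ generate the invariant ring, and the $(r+1)$-minors generate the relations among them. In particular, these minors generate the ideal of the matrices of rank at most $r$.

**(F2)** *The variety of complexes* (De Concini and Strickland, 1981). Let $U$ and $V$ be matrices of indeterminates of sizes $p\times\rho$ and $\rho\times e$, with $p+e\le\rho$. Then the entries of $UV$ generate a prime ideal.

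Let $\mathcal Z$ be the complex solution set of (3), and let $\mathcal I$ be the ideal generated by the five families of minors.

**Step 1: the variety is $\mathcal Z$.** The matrices $U,V$ in Lemma 2 are exactly those of the form

$$U=[0\ \ U']\,g^{-1},\qquad V=g\,[V';0],\qquad g\in GL_\rho,\tag{8}$$

where $U'$ has $p$ columns and $V'$ has $q$ rows. Indeed, one can choose $g$ so that its first $q$ columns span $J$ and its first $\rho-p$ columns lie in $\ker U$.

Thus $\mathcal Z$ is the image of a Zariski open subset of an affine space under a map defined over $\mathbb R$. It is therefore irreducible, and its real points are Zariski dense. By Theorem 1, it is the output variety.

**Step 2: small matrices.** Suppose the matrices $Y_i$ have $p$ rows and $e\le q$ shared columns. The last two families of minors are then empty.

Let $\mathcal O$ be the polynomial ring in the entries of $U,V,V_1^*,V_2^*$. The group $\Gamma=\prod_i GL_{r_i}$ acts on the three inner dimensions. Define $Y_1,Y_2$ by (5), and put $Y_3=U_3\pi_3V$. By (F1),

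$$\mathcal O^\Gamma=\mathbb C[Y_1,Y_2,Y_3]\big/\big((r_i+1)\text{-minors of }Y_i,\ i=1,2,3\big).$$

The entries of $UV=Y_1^0-Y_2^0+Y_3$ are invariant. By (F2), they generate a prime ideal $\mathfrak p$ of $\mathcal O$.

The group $\Gamma$ is reductive. Applying its Reynolds operator to the coefficients of an element of $\mathfrak p\cap\mathcal O^\Gamma$ shows that the same entries generate $\mathfrak p\cap\mathcal O^\Gamma$ in $\mathcal O^\Gamma$. Eliminating $Y_3$ gives

$$\mathbb C[Y_1,Y_2]/\mathcal I\ \cong\ \mathcal O^\Gamma/(\mathfrak p\cap\mathcal O^\Gamma)\ \subseteq\ \mathcal O/\mathfrak p.$$

So $\mathcal I$ is prime, and it is the full ideal of its zero set.

**Step 3: arbitrary sizes.** The group $GL_{d_y}\times GL_e$ acts on the rows and on the shared columns. It preserves both $\mathcal I$ and the ideal of $\mathcal Z$. The weight of a monomial records its degree in each row and in each shared column.

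Take an irreducible summand of the ideal of $\mathcal Z$, whose highest weight is a pair of partitions $(\lambda,\lambda')$. We show that it lies in $\mathcal I$.

Suppose $\lambda$ has more than $p$ parts. Every weight of the summand then involves more than $p$ rows. So the summand vanishes on pairs supported on the first $p$ rows. By invariance, it vanishes whenever $\operatorname{rank}[Y_1\ Y_2]\le p$, and (F1) puts it in $\mathcal I$. If $\lambda'$ has more than $q$ parts, the same argument applies to $[Y_1^0;Y_2^0]$.

Otherwise the highest weight vector involves only the first $p$ rows and, among the shared columns, only the first $\min\{q,e\}$. It vanishes on the solutions of (3) of this smaller size, because padding with zeros sends them into $\mathcal Z$. By Step 2 it lies in $\mathcal I$, and hence so does the whole summand. Therefore $\mathcal I$ is the ideal of $\mathcal Z$.

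**Step 4: dimension.** For the pattern variety, $e=d_x$ and there are no starred columns. Since $p\le d_y$ and $q\le d_x$, a general point of (8) consists of a matrix $U$ of rank $p$ and a map $V$ of rank $q$ into $\ker U$. These points form a variety of dimension

$$p(d_y+\rho-p)+q(d_x+\rho-p-q).$$

Since $r_i\le\min\{p,q\}$, the matrices $U_i$ and $\pi_iV$ have rank $r_i$ at a general point, and so do their products. Rank factorizations are unique up to $GL_{r_i}$. A general fiber of (5) is therefore one free orbit of $\Gamma$, of dimension $\sum_i r_i^2$. Subtracting gives (4). $\blacksquare$

### B.2 Proof of Theorem 3

We reduce from CLIQUE, using one hidden layer. Appending fully active layers of width $d_y$ does not change $\mathcal M$, so this covers every depth.

**Step 1: common invariant subspaces.** Take a graph with $n_v$ vertices and $n_e$ edges, and a clique size $c$. We may assume $2\le c\le n_v$ and $\binom c2\le n_e$.

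Build a directed graph with one directed cycle of length $n_e+1$ for each vertex. For each edge, add one node with arcs into the cycles of its two endpoints. Let $n_0$ be the number of nodes. Call a set of nodes *closed* if no arc leaves it. A closed set of size

$$\kappa_0=c(n_e+1)+\tbinom c2$$

must consist of exactly $c$ cycles and $\binom c2$ edge nodes. So one exists if and only if there is a $c$-clique.

Add two more cycles, of lengths $2n_0-\kappa_0$ and $n_0+\kappa_0$, with an arc from the second into the first. There are now $2\kappa$ nodes, where $\kappa=2n_0$. A closed set of size $\kappa$ cannot contain the second new cycle, since it would then have at least $3n_0$ nodes. It must contain the first, since it would otherwise have at most $n_0$ nodes. Thus a closed set of size $\kappa$ exists if and only if there is a $c$-clique.

Let $\Delta$ be the adjacency operator, which sends each node to the sum of its out-neighbors. Put

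$$S=\operatorname{diag}(2,3,\dots,2\kappa+1),\qquad S'=(2\kappa+2)I+\Delta.$$

Neither matrix has $0$ or $1$ as an eigenvalue. Over $\mathbb R$ or $\mathbb C$, the invariant subspaces of $S$ are the coordinate subspaces. Such a subspace is invariant under $S'$ exactly when its set of nodes is closed. Hence $S$ and $S'$ have a common invariant subspace of dimension $\kappa$ if and only if there is a $c$-clique.

**Step 2: the instance.** Take $d_x=d_y=4\kappa$ and six groups of $\kappa$ neurons. Each group contributes an arbitrary matrix of rank at most $\kappa$. Choose the three patterns so that

$$M_1=E_{11}+E_{10}+E_{01}+E_{00},\qquad M_2=E_{11}+E_{10}+F,\qquad M_3=E_{11}+E_{01}+F'.\tag{9}$$

Write $\mathbb F^{4\kappa}=R\oplus(\mathbb F^2\otimes\mathbb F^\kappa)$, where $R=\mathbb F^{2\kappa}$. In the second summand, define

$$\Lambda_1=(1,0)\otimes\mathbb F^\kappa,\quad \Lambda_0=(2,1)\otimes\mathbb F^\kappa,\quad \Lambda_1'=(0,1)\otimes\mathbb F^\kappa,\quad \Lambda_0'=(1,2)\otimes\mathbb F^\kappa.$$

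Any two of these subspaces intersect trivially. Let $\Pi$ project onto $\Lambda_1$ along $\Lambda_0$, and let $\Pi'$ project onto $\Lambda_1'$ along $\Lambda_0'$. The target triple is

$$(I,A,A'),\qquad A=S\oplus\Pi,\quad A'=S'\oplus\Pi'.$$

It is rational and computable in polynomial time.

**Step 3: membership in the variety gives a clique.** The image of a complex polynomial map has equal Zariski and Euclidean closures. So suppose the target is a limit of complex triples (9). Multiplying on the left by $M_1^{-1}$, we may assume $M_1=I$ along the sequence.

The four matrices $E_{\alpha\beta}$ have rank at most $\kappa$ and sum to $I_{4\kappa}$. Their images $N_{\alpha\beta}$ therefore have dimension $\kappa$ and form a direct sum, and the $E_{\alpha\beta}$ are the associated projections. Put

$$P_\alpha=N_{\alpha0}+N_{\alpha1},\qquad Q_\beta=N_{0\beta}+N_{1\beta}.$$

These spaces have dimension $2\kappa$. The matrix $E_{11}+E_{10}$ is the identity on $P_1$ and zero on $P_0$. The matrix $E_{11}+E_{01}$ acts in the same way on $Q_1$ and $Q_0$. Therefore

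$$\dim(P_\alpha\cap Q_\beta)\ge\kappa\quad\text{for all }\alpha,\beta,\tag{10}$$

$$\dim\big((I-M_2)P_1+M_2P_0\big)\le\kappa,\qquad \dim\big((I-M_3)Q_1+M_3Q_0\big)\le\kappa.\tag{11}$$

These conditions are closed, and the Grassmannian is compact. Passing to a subsequence gives four spaces of dimension $2\kappa$ that satisfy them with $(M_2,M_3)=(A,A')$.

We have $\ker(I-A)=\Lambda_1$ and $\ker A=\Lambda_0$, each of dimension $\kappa$. So $(I-A)P_1$ and $AP_0$ have dimension at least $\kappa$. By (11), they are the same $\kappa$-dimensional space $Z$. It satisfies

$$Z\subseteq\operatorname{im}(I-A)\cap\operatorname{im}A=(R\oplus\Lambda_0)\cap(R\oplus\Lambda_1)=R.$$

Taking preimages and comparing dimensions gives

$$P_1=(I-S)^{-1}Z\oplus\Lambda_1,\qquad P_0=S^{-1}Z\oplus\Lambda_0.$$

Likewise, for some $\kappa$-dimensional $Z'\subseteq R$,

$$Q_1=(I-S')^{-1}Z'\oplus\Lambda_1',\qquad Q_0=S'^{-1}Z'\oplus\Lambda_0'.$$

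The spaces $\Lambda_\alpha$ and $\Lambda'_\beta$ intersect trivially. So (10) forces the four components in $R$ to be one space $Z_*$. Then $SZ_*=(I-S)Z_*=Z$. Writing $z=Sz+(I-S)z$ shows that $Z_*\subseteq Z$, and hence $Z_*=Z$. Similarly $Z_*=Z'$. Thus $Z_*$ is invariant under both $S$ and $S'$, and there is a $c$-clique.

**Step 4: a clique gives membership in the real closure.** Let $Z\subseteq R$ be a real common invariant subspace of dimension $\kappa$. Choose linear isomorphisms $z$ and $z'$ from $\mathbb R^\kappa$ onto $Z$ and onto a complement of $Z$ in $R$. Put

$$u_{11}=(0,0),\qquad u_{10}=(1,0),\qquad u_{01}=(0,1),\qquad u_{00}=(2,2),$$

and define

$$N^\varepsilon_{\alpha\beta}=\big\{z(\xi)+\varepsilon\,u_{\alpha\beta}\otimes\xi+\varepsilon^2\,\mathbf 1_{\alpha=\beta=0}\,z'(\xi):\ \xi\in\mathbb R^\kappa\big\}.$$

For $\varepsilon\ne0$, the four vectors $(1,\varepsilon u_{\alpha\beta},\varepsilon^2\mathbf 1_{\alpha=\beta=0})\in\mathbb R^4$ are independent. So the four spaces form a direct sum. Let $E^\varepsilon_{\alpha\beta}$ be the associated projections, which sum to $I$, and define $P^\varepsilon_\alpha,Q^\varepsilon_\beta$ as in Step 3. Subtracting the two families of generators of each space and dividing by $\varepsilon$ shows that

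$$P^\varepsilon_\alpha\to P_\alpha:=Z\oplus\Lambda_\alpha,\qquad Q^\varepsilon_\beta\to Z\oplus\Lambda'_\beta\qquad(\varepsilon\to0).$$

The graph of $E^\varepsilon_{11}+E^\varepsilon_{10}$ is

$$\mathcal G^\varepsilon=\{(x+y,\ x):\ x\in P_1^\varepsilon,\ y\in P_0^\varepsilon\}.$$

The map $(x,y)\mapsto(x+y,x)$ is invertible. So $\mathcal G^\varepsilon$ converges to the $4\kappa$-dimensional space $\mathcal G$ defined in the same way from $P_1$ and $P_0$.

A point of $\mathcal G$ lies on the graph of $A$ exactly when $(I-A)x=Ay$. Both sides belong to $Z$, so this imposes at most $\kappa$ conditions. Hence $\mathcal G$ meets the graph of $A$ in dimension at least $3\kappa$.

Choose real invertible maps $g_\varepsilon\to I$ with $g_\varepsilon\mathcal G=\mathcal G^\varepsilon$. For small $\varepsilon$, they send the graph of $A$ to the graph of a matrix $A^\varepsilon$, and $A^\varepsilon\to A$. This graph meets $\mathcal G^\varepsilon$ in dimension at least $3\kappa$. Equivalently,

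$$\operatorname{rank}\big(A^\varepsilon-E^\varepsilon_{11}-E^\varepsilon_{10}\big)\le\kappa.$$

The same argument with the spaces $Q^\varepsilon_\beta$ gives $A'^\varepsilon\to A'$ with $\operatorname{rank}(A'^\varepsilon-E^\varepsilon_{11}-E^\varepsilon_{01})\le\kappa$. So $(I,A^\varepsilon,A'^\varepsilon)$ has the form (9) and converges to the target.

The closure of $\mathcal M$ is contained in the pattern variety. Steps 3 and 4 therefore prove both hardness statements. $\blacksquare$

### B.3 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Every such Jacobian pair belongs to $\mathcal M$. By Theorem 1, it suffices to convert an arbitrarily small perturbation of any gated network into a ReLU network with the same two linear maps.

We construct diagonal sign matrices $\Sigma_\ell$, with $\Sigma_0=I$ and $\Sigma_{L+1}=I$, and use the weights $\Sigma_\ell W_\ell\Sigma_{\ell-1}$. The signs commute with the gates and cancel, so they do not change $M_1$ or $M_2$.

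Suppose the first $\ell-1$ layers are built, and that their activations $z^1,z^2$ at the two inputs differ. For $\ell=1$ this is the assumption $x_1\ne x_2$. Perturb $W_\ell$ so that $W_\ell\Sigma_{\ell-1}(z^1-z^2)$ has no zero coordinate. Then treat each neuron as follows.

- If it must be active at exactly one input, choose its sign so that this input gives the larger value. Choose its bias to put the threshold strictly between the two values.
- If it must be active at both inputs, give it a large positive bias.
- If it must be inactive at both inputs, give it a large negative bias.

The layer now has the prescribed patterns. Some neuron is active at one input at least, and it takes different values at the two inputs. So the induction continues through all hidden layers. $\blacksquare$

*Proof of Corollary 5.* There are finitely many pairs of patterns, and the Jacobian pairs of each lie in the algebraic set (3). Density therefore requires one of these sets to be the whole space, which forces $r_1=r_2=r_3=d$. Then $a_\ell,b_\ell\le m-d$ in every layer, so $d\le H\le2(m-d)L$.

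Conversely, suppose $2(m-d)L\ge d$. In every hidden layer, take $a_\ell=b_\ell=\min\{m-d,d\}$ and $s_\ell=d-a_\ell$. This uses at most $m$ neurons and gives $H\ge d$. All five bounds then equal $d$, and Theorem 4 gives density. $\blacksquare$

## C Auxiliary Lemmas

**Lemma 5.** *Let $N_1,N_2$ be real matrices of equal size with $n$ columns. Suppose both kernels are nonzero and their intersection is zero. Then $N_i=N_i'K_i$, where $K_i\in\mathbb R^{(n-1)\times n}$ and $\operatorname{rank}(K_1-K_2)\le1$. Moreover, $N_1'$ and $N_2'$ have no common kernel, $\operatorname{im}N_i'=\operatorname{im}N_i$, and*

$$\operatorname{rank}(N_1'-N_2')=\operatorname{rank}(N_1-N_2)-1.$$

*Proof.* Choose a nonzero $x_i\in\ker N_i$ for $i=1,2$. Neither vector lies in $\Phi=\ker(N_1-N_2)$, since it would then lie in both kernels. Choose a hyperplane $\Theta\supseteq\Phi$ that contains neither.

Let $K_i$ project onto $\Theta$ along $x_i$, and let $N_i'=N_i|_\Theta$. Then $N_i=N_i'K_i$, so the images are preserved. The two projections agree on $\Theta$, so their difference has rank at most one. Restriction creates no common kernel. Finally, $N_1'-N_2'$ still has kernel $\Phi$, on a space of dimension $n-1$. $\blacksquare$

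**Lemma 6.** *Let $T\in\mathbb R^{r\times r}$ have nullity $\nu$. Let $\mu_1,\dots,\mu_L$ be nonnegative integers with $\sum_\ell\mu_\ell\ge\operatorname{rank}(T-I)$. Then $T=T_L\cdots T_1$, where*

$$\operatorname{rank}(T_\ell-I)\le\mu_\ell,\qquad \dim\ker T_\ell\ge\min\{\nu,\mu_\ell\}.$$

*Proof.* Let $\Phi=\ker(T-I)$ and $t=\operatorname{rank}(T-I)$.

**The case $\nu=0$.** If $t>0$, choose $x\notin\Phi$. Then $Tx\notin\Phi$, because $T$ is injective. Choose a hyperplane that contains $\Phi$ but neither $x$ nor $Tx$. Let $E$ fix this hyperplane pointwise and send $x$ to $Tx$.

The map $E$ is invertible and satisfies $\operatorname{rank}(E-I)\le1$. The map $TE^{-1}$ fixes both $\Phi$ and $Tx$. By induction, $T$ is a product of at most $t$ such factors. Group them into consecutive blocks of sizes at most $\mu_\ell$.

**The case $\nu\ge1$.** We prove the following claim for every square matrix $T$.

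> If $k_1,\dots,k_n$ are integers between $0$ and $\nu$ whose sum is at least $t$, then $T=E_n\cdots E_1$, where $E_i$ is a projection of nullity $k_i$.

The lemma follows by splitting each $\mu_\ell$ as $\min\{\nu,\mu_\ell\}+1+\dots+1$ and grouping the factors.

We use induction on $n$. If $n=0$, then $T=I$. Otherwise put

$$k=k_1,\qquad k'=k_2+\dots+k_n,\qquad j=\max\{0,t-k'\}.$$

Then $j\le k\le\nu\le t$. The space $\Phi$ has codimension $t$ in $\mathbb R^r$ and codimension $t-\nu$ in $\operatorname{im}T$, and it meets $\ker T$ trivially.

Choose vectors $y_1,\dots,y_k$ that are independent modulo $\Phi$, with the first $\min\{k,t-\nu\}$ in $\operatorname{im}T$. Choose a $k$-dimensional subspace $N\subseteq\ker T$. Two subspaces of equal dimension in $\mathbb R^r/\Phi$ have a common complement. So some $\Theta\supseteq\Phi$ is complementary to both $N$ and $\operatorname{span}(y_1,\dots,y_k)$.

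Let $E_1$ project onto $\Theta$ along $N$. Define $T'$ by

$$T'|_\Theta=T|_\Theta,\qquad T'y_i=y_i\quad(i\le j),\qquad T'y_i=0\quad(i>j).$$

Then $T=T'E_1$. The map $T'$ fixes $\Phi$ and $y_1,\dots,y_j$, so $\operatorname{rank}(T'-I)\le t-j\le k'$. Its image lies in $\operatorname{im}T+\operatorname{span}(y_1,\dots,y_j)$, so

$$\dim\ker T'\ \ge\ \nu-\max\{0,\ j-(t-\nu)\}\ =\ \min\{\nu,\ t-j\}\ =\ \min\{\nu,k'\}.$$

This is at least each of $k_2,\dots,k_n$. The induction hypothesis applies to $T'$ and proves the claim. $\blacksquare$
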